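\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}

\title{Gaussian Process Limits of Deep Networks\\ from a Binomial Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully-connected network with i.i.d.\ random parameters converges to a Gaussian process (GP) as its hidden layers widen. \citet{lee2018} obtained this for deep networks by widening one layer at a time, and argued that for Gaussian weights the order is immaterial. The rigorous proofs we know for an arbitrary order control the dependence between neurons through the concentration of a random covariance. For non-Gaussian weights they add a conditional central limit theorem or a Lindeberg exchange.

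Here we give a proof that needs neither step. The characteristic function of a layer is the expectation of a product, and we multiply the product out. The $m$th term involves only $m$ neurons of the layer below, so induction identifies its limit, and the limits sum to the exponential series. For bounded nonlinearities this is the whole argument. One second-moment inequality extends it to unbounded ones. The widths may grow at arbitrary rates, and for Tanh and ReLU the weights need only have finite variance.
\end{abstract}

\section{Introduction}

Wide random neural networks are commonly modeled as Gaussian processes. The justification goes back to \citet{neal1996} for one hidden layer. \citet{lee2018} extended it to any depth, identified the covariance of the limit by a recursion over layers, and used the resulting Neural Network GP (NNGP) for Bayesian prediction.

Take a layer of $N$ neurons feeding into the next. If the neurons are independent, the textbook proof of the Central Limit Theorem (CLT) applies: the characteristic function of the next layer has the form $(1-\E y/N)^N$, which tends to $e^{-\E y}$. In a deep network of finite width the neurons are dependent, and this power becomes $\E\prod_j(1-y_j/N)$. Sending the widths to infinity from the input upward restores independence. It does not, however, describe networks whose layers widen together.

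Our observation is that the textbook proof survives the dependence. Expanding the product gives the usual binomial sum, with $(\E y)^m$ replaced by $\E[y_1\cdots y_m]$. For fixed $m$ the two have the same limit, because any $m$ neurons become independent. That fact is the theorem itself, one layer down.

\subsection{Related Work}

\citet{matthews2018} prove convergence for simultaneously growing widths and Gaussian weights, by verifying the moment conditions of the exchangeable CLT of \citet{blum1958}. With Gaussian weights each layer is conditionally Gaussian, so it suffices to show that its conditional covariance concentrates. This is the route sketched in Appendix~C of \citet{lee2018}. It is carried out in various forms by \citet{novak2019}, \citet{yang2019} and \citet{basteri2024}, and it is short when the nonlinearity is Lipschitz. Other weight distributions need a further argument.

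\citet{hanin2023} treats weights with moments of all orders. He first proves a law of large numbers for layer averages in the Gaussian case, and then removes Gaussianity by a Lindeberg exchange. \citet{jung2023} treat symmetric weights, including heavy-tailed ones, through de Finetti's theorem and the convergence of random mixing measures. The most direct general proof we know is that of \citet{bassetti2026}, written for convolutional networks whose weights have more than two moments. It combines Rosenthal's inequality, a conditional Lyapunov CLT, and a law of large numbers for exchangeable arrays obtained by Skorokhod representation. These last two papers are the closest to ours. Both use the same induction hypothesis as we do, and \citet{jung2023} start from the same product formula. A separate line of work establishes rates of convergence under stronger assumptions \citep{balasubramanian2025,celli2026,giovagnini2026}.

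Outside the study of networks, the induction hypothesis is known as Kac's chaos property \citep{sznitman1991}. The expansion we use is the method of binomial moments, familiar from Poisson limits for exchangeable events \citep{kendall1967}. We are not aware of an earlier use of it for the NNGP limit.

\subsection{Summary of Contributions}

Our contribution is a proof. Its core is Lemma~\ref{lem:main}, a single identity followed by dominated convergence. It replaces the law of large numbers, the conditional CLT and the Lindeberg exchange of the works above, and it treats Gaussian and non-Gaussian weights alike. For nonlinearities of linear growth, no moment beyond the second is ever estimated.

Theorem~\ref{thm:main} covers both assertions of \citet{lee2018}: the layer-by-layer limit for general i.i.d.\ weights, and the independence of the order for Gaussian weights. It also gives independence of the order for general weights of finite variance. That paper leaves its conditions implicit, assuming whatever makes the CLT valid. We state ours explicitly, and Appendix~\ref{app:examples} shows that they cannot simply be deleted. As in that paper, convergence refers to finitely many inputs at a time.

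Apart from elementary integration theory, the proof uses two standard facts about convergence in distribution in $\R^n$, written $\Rightarrow$ \citep{billingsley1995}. L\'evy's continuity theorem says that $Y_n\Rightarrow Y$ if and only if the characteristic functions converge pointwise. The mapping theorem says that $Y_n\Rightarrow Y$ implies $f(Y_n)\Rightarrow f(Y)$ when $f$ is Borel and almost surely continuous at $Y$.

\section{Wide networks converge to GPs, in any order of the widths}

After stating the theorem, we recall the computation for one hidden layer (Section~\ref{sec:single}). We then extend it to deep networks with bounded nonlinearities (Section~\ref{sec:deep}) and with unbounded ones (Section~\ref{sec:unbounded}).

\subsection{Notation and Statement}

Fix a set $\X\subset\R^{d_{\rm in}}$ of $k$ inputs, and identify functions on $\X$ with vectors in $\R^k$. A network with hidden widths $N_1,\dots,N_L$ and Borel nonlinearity $\phi:\R\to\R$ has pre-activations
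\begin{equation}
z^0_i(x)=b^0_i+\frac{1}{\sqrt{d_{\rm in}}}\sum_{j=1}^{d_{\rm in}}w^0_{ij}x_j,
\qquad
z^l_i(x)=b^l_i+\frac{1}{\sqrt{N_l}}\sum_{j=1}^{N_l}w^l_{ij}\,\phi\big(z^{l-1}_j(x)\big)\quad(1\le l\le L),
\end{equation}
and its outputs are the $z^L_i$. All parameters are independent and centered. Weights have variance $\sigma_w^2$ and biases have variance $\sigma_b^2\ge0$, with laws that depend only on the layer. The biases $b^l_i$ with $l\ge1$ are Gaussian.\footnote{This is needed for a Gaussian limit, since a bias is never averaged \citep{hanin2023}.} We let $i$ range over all positive integers. Given the parameters of the layers below $l$, the vectors $z^l_1,z^l_2,\ldots\in\R^k$ are i.i.d. In particular they are exchangeable: permuting them preserves their joint law.

Let $g^0$ have the law of $z^0_1$. For $l\ge1$ let $g^l\sim\Nor(0,K^l)$, where
\begin{equation}\label{eq:kernel}
K^l(x,x')=\sigma_b^2+\sigma_w^2\,\E\big[\phi(g^{l-1}(x))\,\phi(g^{l-1}(x'))\big].
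\end{equation}
We assume that $K^1,\dots,K^L$ are finite. If the first layer is Gaussian, then $g^0\sim\Nor(0,K^0)$ with $K^0(x,x')=\sigma_b^2+\sigma_w^2\,x\cdot x'/d_{\rm in}$, and Equation~\ref{eq:kernel} is the NNGP recursion. Call a function \emph{regular} if it is almost surely continuous at $g^l(x)$ for all $x\in\X$ and $1\le l<L$. Continuous functions are regular, and so is the Sign function when the variances $K^l(x,x)$ are positive.

We say that \emph{layer $l$ converges} if, for every $m$, the law of $(z^l_1,\dots,z^l_m)$ tends to that of $m$ independent copies of $g^l$. In the \emph{joint limit} this must hold along every sequence of widths with $\min_l N_l\to\infty$, which covers all orders and all relative rates. In the \emph{sequential limit} we let $N_1\to\infty$, then $N_2\to\infty$, and so on.\footnote{Precisely, $\limsup_{N_L}\cdots\limsup_{N_1}$ of the Prokhorov distance between the two laws is zero. For continuous $\phi$ the inner limits exist, by the mapping theorem, and this is an ordinary iterated limit.}

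\begin{theorem}\label{thm:main}
The outputs $z^L_1,z^L_2,\ldots$ converge to independent copies of $\mathcal{GP}(0,K^L)$, that is, layer $L$ converges, in each of the following cases.
\begin{enumerate}
\item[(a)] The limit is sequential and $\phi$ is regular.
\item[(b)] The limit is joint, $\phi$ is regular, and $|\phi(s)|\le C(1+|s|)$ for some constant $C$.
\item[(c)] The limit is joint, the weights are Gaussian, and for each $1\le l<L$ there is a $q$ such that $\phi\in L^2(\Nor(0,q))$ and $0<K^l(x,x)<q$ for all $x\in\X$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are the claims of Section~2.3 and Appendix~C of \citet{lee2018}. Part (c) requires no continuity, and it allows polynomial and exponential growth.\footnote{Positivity of $K^l(x,x)$ costs nothing. Suppose all parameters are Gaussian, $\sigma_w>0$, and $\phi$ is not almost everywhere zero. Then positivity fails only if $\sigma_b=0$, $x=0$ and $\phi(0)=0$. The network vanishes identically on that input, which can be dropped.} Appendix~\ref{app:more} treats polynomial growth for non-Gaussian weights, and shows that regularity is unnecessary when $\sigma_b>0$.

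\subsection{Review of a Single Hidden Layer}
\label{sec:single}

Consider the step from layer $l$ to layer $l+1$, and abbreviate $N=N_{l+1}$, $w=w^{l+1}$ and $u_j=\phi(z^l_j)\in\R^k$. Fix $t_1,\dots,t_d\in\R^k$. The linear statistic $\sum_a t_a\cdot z^{l+1}_a$ is the sum of a Gaussian bias term, with variance $\sigma_b^2\sum_a(t_a\cdot\mathbf 1)^2$, and the independent variable
\begin{equation}\label{eq:S}
S=\frac1{\sqrt N}\sum_{j=1}^N\xi_j(u_j),\qquad\text{where}\quad \xi_j(u)=\sum_{a=1}^d w_{aj}\,(t_a\cdot u).
\end{equation}
For fixed $u$, the variable $\xi_j(u)$ has mean zero and variance $Q(u)=\sigma_w^2\sum_a(t_a\cdot u)^2$. By Equation~\ref{eq:kernel} and L\'evy's theorem, layer $l+1$ converges if, for all $d$ and all $t_1,\dots,t_d$,
\begin{equation}\label{eq:goal}
\E\,e^{\ii S}\longrightarrow\exp\Big(-\tfrac12\,\E\,Q\big(\phi(g^l)\big)\Big).
\end{equation}

Put $y_N(u)=N\big(1-\E\,e^{\ii\xi_1(u)/\sqrt N}\big)$. The $\xi_j$ are independent of each other and of the $u_j$, so integrating out the weights gives
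\begin{equation}\label{eq:product}
\E\,e^{\ii S}=\E\prod_{j=1}^N\Big(1-\frac{y_N(u_j)}{N}\Big).
\end{equation}
Taylor's formula for $e^{\ii s}$ shows that
\begin{equation}\label{eq:taylor}
|y_N|\le Q/2,\qquad\text{and}\qquad y_N\to Q/2\ \text{ uniformly on bounded sets.}
\end{equation}
For the second claim, the error at $u$ is at most $\E\min\big(\xi_1(u)^2,|\xi_1(u)|^3/\sqrt N\big)$. Since $|\xi_1(u)|\le|u|\sum_a|w_{a1}||t_a|$, dominated convergence applies.

If the $u_j$ are independent copies of $\phi(g^l)$, then Equation~\ref{eq:product} reads $\big(1-\E\,y_N(u_1)/N\big)^N$, and Equation~\ref{eq:goal} follows from Equation~\ref{eq:taylor} by dominated convergence. This is the situation for $l=0$, so layer 1 always converges.

Part (a) follows at once, by the argument of \citet{lee2018}. Hold $N$ fixed. By the mapping theorem, the law of $(z^{l+1}_1,\dots,z^{l+1}_d)$ is a function of the law of $(z^l_1,\dots,z^l_N)$ that is continuous at the law of independent copies of $g^l$. If layer $l$ converges, the limits in $N_1,\dots,N_l$ therefore replace the $u_j$ by independent copies of $\phi(g^l)$. The remaining limit, $N\to\infty$, is the one just computed.

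\subsection{Deep Networks and the Binomial Expansion}
\label{sec:deep}

From now on we work along an arbitrary sequence of widths with $\min_l N_l\to\infty$. The $u_j$ are then dependent, and their law changes along the sequence.

\begin{lemma}\label{lem:main}
Define $S$ by Equation~\ref{eq:S}, where $u_1,\dots,u_N$ are exchangeable, independent of the weights $w$, and contained in a fixed closed ball. Suppose that for each $m$, $(u_1,\dots,u_m)$ converges in distribution to $m$ independent copies of a vector $u$. Then $\E\,e^{\ii S}\to e^{-v/2}$, where $v=\E\,Q(u)$.
\end{lemma}

\begin{proof}
Multiply out the product in Equation~\ref{eq:product}. By exchangeability, all terms with $m$ factors $y_N$ have the same expectation, so
\begin{equation}\label{eq:binomial}
\E\,e^{\ii S}=\sum_{m=0}^N\binom Nm\Big(\!-\frac1N\Big)^{m}\,\E\big[y_N(u_1)\cdots y_N(u_m)\big].
\end{equation}
Fix $m$. By Equation~\ref{eq:taylor} we may replace $y_N$ by the continuous function $Q/2$, so by hypothesis the expectation tends to $(v/2)^m$. Also $\binom NmN^{-m}\to1/m!$. If $B$ bounds $Q/2$ on the ball, the $m$th term has modulus at most $B^m/m!$ for every $N$. By dominated convergence the sum tends to $\sum_m(-v/2)^m/m!=e^{-v/2}$.
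\end{proof}

Suppose $\phi$ is bounded and regular, and layer $l$ converges. By the mapping theorem the lemma applies to $u_j=\phi(z^l_j)$, and its conclusion is Equation~\ref{eq:goal}. So layer $l+1$ converges. This completes the proof of the joint limit for Tanh and all other bounded regular nonlinearities. The relative sizes of the widths never enter, because the $m$th term of Equation~\ref{eq:binomial} sees $m$ neurons however wide the layer is.

\subsection{Unbounded Nonlinearities}
\label{sec:unbounded}

Suppose again that layer $l$ converges, with $1\le l<L$. We replace $\phi$ by a bounded regular function $\psi$ in the current step only; the lower layers keep $\phi$. Write $S[\psi]$ for Equation~\ref{eq:S} with $u_j=\psi(z^l_j)$, and put $h=\phi-\psi$. Let $A$ be any event determined by the parameters of the layers below $l$. Because the weights are centered and independent, the cross terms in $S[h]^2$ have mean zero, and $\E[S[h]^2;A]=\E[Q(h(z^l_1));A]$. Hence
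\begin{equation}\label{eq:compare}
\big|\E\,e^{\ii S[\phi]}-\E\,e^{\ii S[\psi]}\big|\le2\,\Prob(A^c)+\Big(\E\big[Q(h(z^l_1));A\big]\Big)^{1/2}.
\end{equation}
Lemma~\ref{lem:main} gives $\E\,e^{\ii S[\psi]}\to\exp(-\frac12\E\,Q(\psi(g^l)))$. This limit is within $(\E\,Q(h(g^l)))^{1/2}$ of the one in Equation~\ref{eq:goal}, since $\sqrt Q$ is a seminorm and $e^{-s^2/2}$ is 1-Lipschitz. As $Q(u)$ is at most a constant times $|u|^2$, layer $l+1$ therefore converges provided that, for every $\delta>0$, we can choose $\psi$ and events $A$ with $\Prob(A)\to1$ such that
\begin{equation}\label{eq:approx}
\limsup\,\E\big[h(z^l_1(x))^2;A\big]\le\delta
\quad\text{and}\quad
\E\,h(g^l(x))^2\le\delta
\qquad\text{for all }x\in\X.
\end{equation}
This condition concerns one neuron and one input at a time. We now check it in the two remaining cases.

\medskip\noindent{\bf Linear growth (b)}: Add to the induction hypothesis that $\E\,z^l_1(x)^2\to K^l(x,x)$; for $l=1$ the two sides are equal. Then $\E f(z^l_1(x))\to\E f(g^l(x))$ for every regular $f$ with $|f(s)|\le C'(1+s^2)$. Indeed, apply the mapping theorem and Fatou's lemma to the two nonnegative functions $C'(1+s^2)\pm f(s)$.

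Let $A$ be the whole space, and let $\psi$ be $\phi$ clipped to $[-R,R]$. Taking $f=h^2$ gives Equation~\ref{eq:approx} for large $R$. Taking $f=\phi^2$ gives
\[
\E\,z^{l+1}_1(x)^2=\sigma_b^2+\sigma_w^2\,\E\,\phi(z^l_1(x))^2\longrightarrow K^{l+1}(x,x),
\]
which closes the induction.

\medskip\noindent{\bf Gaussian weights (c)}: Given the layers below $l$, the variable $z^l_1(x)$ is centered Gaussian with some variance $V_x$. Write $K=K^l(x,x)$. Since layer $l$ converges, $\E\,e^{-sV_x}=\E\,e^{\ii\sqrt{2s}\,z^l_1(x)}\to e^{-sK}$ for $s\ge0$. Using $s=1,2$ we get $\E(e^{-V_x}-e^{-K})^2\to0$, so $V_x\to K$ in probability.

Choose $0<\kappa<\min_xK^l(x,x)$ and let $A=\{\kappa\le V_x\le q\text{ for all }x\}$, so that $\Prob(A)\to1$. A centered Gaussian density with variance in $[\kappa,q]$ is at most $\sqrt{q/\kappa}$ times the density of $\Nor(0,q)$. Both expectations in Equation~\ref{eq:approx} are thus at most $\sqrt{q/\kappa}\,\|\phi-\psi\|^2_{L^2(\Nor(0,q))}$. Bounded continuous functions are dense in this space, so a suitable $\psi$ exists. This completes the proof of Theorem~\ref{thm:main}.\qed

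\section{Conclusion and Future Directions}

The GP limit of a deep network follows from the same product formula as the limit of a shallow one. Once the product is expanded, the asymptotic independence of finitely many neurons passes directly from each layer to the next, and no average over a whole layer has to be estimated.

The argument is qualitative. It gives neither rates nor convergence in a space of continuous functions, for which we refer to the works cited above. Equation~\ref{eq:binomial} is exact at finite width, however, and it would be interesting to see whether finite-width corrections can be read from it with similar ease.

\appendix

\section{Further Nonlinearities}
\label{app:more}

The proof of Theorem~\ref{thm:main} does not depend on this appendix, which records two extensions.

\medskip\noindent{\bf Polynomial growth}: \emph{The joint limit also holds if $\phi$ is regular, $|\phi(s)|\le C(1+|s|^r)$ with $r\ge1$, and the parameters have finite moments of order $pr^L$ for some $p>2$.}

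We propagate moments as in \citet{bassetti2026}. For independent centered $Y_j$ and $\rho\ge2$, the Marcinkiewicz--Zygmund inequality \citep[Section~10.3]{chow1997} and Jensen's inequality give
\[
\E\Big|\frac1{\sqrt N}\sum_{j=1}^NY_j\Big|^\rho\le\frac{C_\rho}{N}\sum_{j=1}^N\E|Y_j|^\rho .
\]
Applied conditionally on layer $l$, this yields $\E|z^{l+1}_1(x)|^\rho\le C'(1+\E|z^l_1(x)|^{r\rho})$ for $2\le\rho\le pr^L$. By induction, $z^l_1(x)$ has a moment of order $pr^{L-l}$ that is bounded uniformly in the widths. So $\E|\phi(z^l_1(x))|^p$ is bounded for $l<L$. Clipping $\phi$ to $[-R,R]$ leaves $h^2\le R^{2-p}|\phi|^p$, and Equation~\ref{eq:approx} holds for large $R$.

\medskip\noindent{\bf Measurable nonlinearities}: \emph{If $\sigma_b>0$, regularity can be omitted everywhere.}

Regularity served only to pass from the convergence of $(z^l_j)_{j\le m}$ to that of $(z^l_j,\phi(z^l_j))_{j\le m}$, for $l\ge1$. Because of the Gaussian bias, $z^l_j(x)$ and $g^l(x)$ have densities bounded by $D=(2\pi\sigma_b^2)^{-1/2}$. By Lusin's theorem, $\phi$ agrees with a continuous function outside a set of Lebesgue measure at most $\delta$. Substituting that function changes the vector $(z^l_j,\phi(z^l_j))_{j\le m}$ with probability at most $mkD\delta$, both at every width and in the limit. The convergence holds for the continuous function, and $\delta$ is arbitrary.

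\section{Why Some Conditions Are Needed}
\label{app:examples}

In each example $L=2$ and $\sigma_b=0$. There is one input $x\neq0$, and the weights $w^0$ and $w^2$ are Gaussian. The kernels $K^1$ and $K^2$ are finite.

\medskip\noindent{\bf Regularity in (a) and (b)}: Let $\sigma_w=1$, let the weights $w^1$ be random signs, and let $\phi$ be the indicator of the transcendental numbers. Then $K^1=K^2=1$. But every $z^1_j$ is almost surely an integer divided by $\sqrt{N_1}$, so the output is zero at all widths.

\medskip\noindent{\bf Growth in (b)}: Let $\phi(s)=s^2$, and let $w^1$ have finite variance but infinite fourth moment. Given layer 0, the variables $\phi(z^1_j)^2$ are i.i.d.\ with infinite mean. As $N_2\to\infty$ with $N_1$ fixed, the conditional variance $\sigma_w^2N_2^{-1}\sum_j\phi(z^1_j)^2$ of the output therefore diverges almost surely. The joint limit fails when $N_2$ grows fast enough, although the sequential limit holds.

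\medskip\noindent{\bf The strict inequality $K^l(x,x)<q$ in (c)}: Let $w^1$ be Gaussian and $\phi(s)^2=e^{s^2/2}/(1+s^2)$, so that $\phi\in L^2(\Nor(0,q))$ exactly when $q\le1$. Choose $\sigma_w$ and $x$ so that $K^0=1/4$ and $K^1=1$. The conditional variance $V_x$ of $z^1_1$ is an average of $N_1$ i.i.d.\ terms with mean 1 and finite positive variance, so $\Prob(V_x>1)\to1/2$. On that event $\phi(z^1_j)^2$ has infinite conditional mean, and the joint limit fails as in the previous example.

\end{document}
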